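# CATE Estimation With Lipschitz Outcomes: A Fixed-Design Observational Study Is Nearly Equivalent to a Trial on Its Greedily Matched Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic methods for Conditional Average Treatment Effect (CATE) estimation impute missing potential outcomes before any model is chosen. We ask whether one imputed dataset can be nearly optimal for every later analysis. We show that it can, for minimax risk conditional on covariates and treatments, when the noise is Gaussian and both the baseline and the effect are Lipschitz in a known metric. Match treated and control individuals greedily, and keep each pair's location, outcome difference and distance. For every design, effect class and loss, the full study is equivalent to a trial on these pairs in which each outcome has an arbitrary bias bounded in proportion to the pair's distance. The equivalence costs a factor 20 in the noise level and a factor $O(\log n)$ in the Lipschitz constant of the baseline. No overlap is required. The second factor is independent of $n$ for Hölder exponents below one on $\mathbb R^d$, whereas order $\sqrt{\log n}$ is necessary for Lipschitz functions on the line. We also determine the minimax squared error at every design for effects that are Lipschitz in a doubling metric, and under independent sampling with overlap for effect classes with regular polynomial entropy.

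## 1 Introduction

In an observational study the treated and control groups may occupy different parts of the covariate space. Aloui et al. (2023) propose to repair this before estimation. They impute the missing outcome of each individual who has enough close neighbors in the other group, and pass the result to an arbitrary CATE model. Their bound displays a trade-off between group discrepancy and imputation error. As an upper bound, it leaves the premise of the approach open. *Can outcomes be imputed once, without knowing the model or the task, so that almost nothing is lost?*

We show that they can. We condition on the design, that is, on the covariates and treatments. We assume Gaussian noise and outcome functions that are Lipschitz in a known metric. The imputation rule is classical: repeatedly pair the closest remaining treated and control individuals. It uses one neighbor per imputation and has no tuning parameter. It can discard almost the whole sample.

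Our main result, Theorem 4.2, identifies the statistical content of the study. Up to a constant in the noise and a factor $O(\log n)$ in the baseline's Lipschitz constant, the study is as hard as a trial that observes the effect directly at each matched pair, with a bias bounded by the matching distance times that constant. This holds for *every* class of Lipschitz effects and *every* loss. It thus covers nonconvex classes such as Lipschitz networks, and tasks such as policy learning and testing for heterogeneity. The discrepancy between the groups matters only through the locations and distances of the pairs.

One direction is immediate, because matched differences form such a trial. For the other we construct a single linear map that turns the trial into a complete observational dataset, discarded individuals included, with exactly the same CATE.

Section 5 shows that the same dataset attains two explicit minimax risks, without logarithmic factors. Section 6 shows that an unbounded factor is unavoidable in the main theorem, and that no such equivalence holds for Hölder exponents in $(1,2]$ in the plane.

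**Related Works.** Greedy matching goes back to Rubin (1973), and Ho et al. (2007) advocate matching as preprocessing. Jin (2026) shows that one optimal matching supports several inferences in low dimension. Kallus (2020) shows that matching minimizes the worst-case conditional bias over Lipschitz outcomes within classes of weighting estimators. Armstrong and Kolesár (2021), building on Donoho (1994), obtain finite-sample optimal procedures for average effects under our conditional criterion, without overlap. That theory concerns one linear functional over a convex class, with weights optimized for it. Ours gives up sharp constants and covers arbitrary classes and losses with one dataset.

For CATE itself, the closest work is by Gao and Han (2020), who introduced the discarding of poor matches as a route to minimax rates. Their random-design result holds up to logarithms, for Hölder effects of order at most one and a bounded density ratio. Kennedy et al. (2024), Liu and Neykov (2026) and Hou and Li (2026) obtain rates for Hölder effects under independent sampling and overlap, and Kim (2026) treats kernel classes. Our results do not subsume these, since we use neither smoothness of the propensity score nor higher-order smoothness of the baseline. In return, we allow any design, metric and loss, and any class of Lipschitz effects.

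Our proof compares experiments by simulation (Blackwell, 1953). It combines the stability of greedy matching (Gale and Shapley, 1962; Holroyd et al., 2009), random tree embeddings (Bartal, 1996; Fakcharoenphol et al., 2004), and the stopping-time and Carleson embedding arguments of harmonic analysis.

## 2 Theoretical Background

Let $(\mathcal X,\rho)$ be a pseudometric space. It may come from a representation learned on independent data. For $L>0$, write $\mathrm{Lip}(L)$ for the $L$-Lipschitz real functions on $\mathcal X$. Hölder functions of order $\beta\le1$ correspond to $\rho(x,x')=\|x-x'\|_\infty^\beta$.

A *design* is a list $(x_i,t_i)\in\mathcal X\times\{0,1\}$, $i\le n$, containing both treatments. We observe
$$Y_i=\mu(x_i)+t_i\tau(x_i)+\sigma\xi_i, \tag{1}$$
where $\sigma>0$ and the $\xi_i$ are independent standard normal variables. Under unconfoundedness, the baseline $\mu$ is the mean control outcome and $\tau$ is the CATE.

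**Definition 2.1 (Task).** A task consists of a class $\mathcal F$ of effects, a measurable space of decisions $h$, and a loss $\ell(\tau,h)\ge0$, measurable in $h$. Its minimax risk is
$$R_{\rm obs}(L,\sigma)=\inf_{\hat h}\ \sup_{\tau\in\mathcal F,\ \mu\in\mathrm{Lip}(L)}\mathbb E\,\ell(\tau,\hat h).$$
The infimum is over randomized rules that see the design and all outcomes.

**Definition 2.2 (PEHE).** For a target distribution $Q$ on $\mathcal X$, the Precision in Estimating Heterogeneous Effects is the loss $\int(h-\tau)^2\,dQ$.

**Remark 2.3.** The groups need not overlap, and $Q$ need not be related to the design. The design is fixed everywhere except in Theorem 5.3.

## 3 Understanding Imputation as a Trial With Bounded Bias

An imputed outcome turns an individual into a direct but biased observation of the effect. The following experiment keeps only that feature.

**Definition 3.1 (Trial with bounded bias).** Given points $u_1,\dots,u_m$ and radii $r_1,\dots,r_m\ge0$, the trial observes
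$$Z_k=\tau(u_k)+b_k+\sigma\xi_k,\qquad |b_k|\le Lr_k. \tag{2}$$
Its minimax risk $R_{\rm trial}(L,\sigma)$ is defined as above, with the supremum over $\tau\in\mathcal F$ and all such vectors $b$.

**Interpretation.** The trial has no treatment groups and no baseline function. Its biases can be chosen separately for each observation. In (1), by contrast, all imputation errors come from one function $\mu$, about which every individual carries information. One might therefore expect the study to be much more informative than any trial extracted from it.

## 4 Potential Outcome Imputation From Greedy Matching

### 4.1 Algorithm

While both groups have unmatched members, repeat the following for $k=1,2,\dots$

1. Pair an unmatched treated individual $i$ and an unmatched control $j$ that minimize $\rho(x_i,x_j)$, breaking ties by index.
2. Impute the control outcome of $i$ by $Y_j$.
3. Record $u_k=x_i$, $\ Z_k=Y_i-Y_j$ and $r_k=\rho(x_i,x_j)$.

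The *imputed dataset* is $(u_k,Z_k,r_k)_{k\le m}$. It does not depend on $L$, $\sigma$ or the task, and the pairs are the same for all Hölder exponents $\beta\le 1$. Let $R_{\rm imp}(L,\sigma)$ be the minimax risk in model (1) over rules that see only this dataset.

Write $r(i)=r_k$ if individual $i$ belongs to pair $k$, and $r(i)=\infty$ if $i$ is unmatched. We use one well-known property of the algorithm.

**Lemma 4.1 (Stability).** If $t_i\ne t_j$, then $\min\{r(i),r(j)\}\le\rho(x_i,x_j)$.

Indeed, at least one of the two is eventually matched, and both were available when this first happened.

### 4.2 Theoretical Analysis

**Notation.** A *tree* is a finite rooted tree whose leaves are the $n$ individuals. A node $v$ also denotes the set of leaves below it, and $p(v)$ is its parent. Nodes carry labels $\Delta_v\ge0$, equal to zero at leaves, such that
$$\Delta_v\le\Delta_{p(v)}/2,\qquad \rho(x_i,x_j)\le\Delta_v\quad\text{for all } i,j\in v.$$
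Let $i\wedge j$ be the lowest common ancestor of $i$ and $j$. The design has *distortion* $D\ge1$ if some random tree satisfies $\mathbb E\Delta_{i\wedge j}\le D\rho(x_i,x_j)$ for all $i,j$. Trees appear only in the proofs.

**Theorem 4.2 (Equivalence).** Consider any design with distortion $D$, and the trial (2) on its greedily matched pairs. For every task with $\mathcal F\subset\mathrm{Lip}(L)$,
$$R_{\rm obs}(L,\sigma)\ \le\ R_{\rm imp}(L,\sigma)\ \le\ R_{\rm trial}(L,\sqrt2\,\sigma)\ \le\ R_{\rm obs}(13DL,\,20\sigma).$$
Every design has distortion $D\le C\log n$, with $C$ absolute. If $\mathcal X\subset\mathbb R^d$ and $\rho=\|\cdot\|_\infty^\beta$ with $\beta<1$, every design has distortion $D\le C_\beta d^\beta$.

The class $\mathcal F$ and the loss are the same in all four terms. The last inequality rests on the following deterministic statement.

**Proposition 4.3 (Reconstruction).** There is a matrix $A\in\mathbb R^{n\times m}$, depending only on the design and $\rho$, with operator norm at most $14$ and the following property. If $\tau\in\mathrm{Lip}(L)$ and $|z_k-\tau(u_k)|\le Lr_k$ for all $k$, then some $\mu\in\mathrm{Lip}(13DL)$ satisfies
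$$(Az)_i=\mu(x_i)+t_i\tau(x_i)\qquad\text{for all } i\le n.$$

The change of constants can often be moved outside the risk. Call a loss *homogeneous of degree $q$* if, for each $K>0$, some measurable bijection $h\mapsto h_K$ with measurable inverse gives $\ell(K\tau,h_K)=K^q\ell(\tau,h)$. PEHE has degree two. Uniform error and the regret of a treatment policy have degree one.

**Corollary 4.4.** In Theorem 4.2, suppose that the loss is homogeneous of degree $q$ and that $c\mathcal F\subset\mathcal F$ for $0<c\le1$. Then
$$R_{\rm obs}(L,\sigma)\le R_{\rm imp}(L,\sigma)\le(20D)^q\,R_{\rm obs}(L,\sigma).$$

**Interpretation.** Take a Hölder baseline of order $\beta<1$ on $\mathbb R^d$ and any such effect class. No augmentation, reweighting or balancing method can improve on the best worst-case PEHE available from the imputed dataset by more than a factor depending on $\beta$ and $d$. This holds however different the two groups are. For a general metric the factor is $O(\log^2n)$.

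**Remark 4.5.** The downstream rule may use the radii $r_k$. We do not claim that a learner which ignores them is optimal.

## 5 Explicit Risks

### 5.1 How many close neighbors are enough

Let $\kappa\le L\rho$ be a second pseudometric, and let $\mathcal F$ consist of all functions that are $1$-Lipschitz for $\kappa$. For example, $\kappa$ may involve only a few effect modifiers while $\rho$ involves many confounders. Define
$$N(x,\varepsilon)=\#\{k:\kappa(x,u_k)+Lr_k\le\varepsilon\},\qquad \omega(x)=\min\{\varepsilon>0:\varepsilon^2N(x,\varepsilon)\ge\sigma^2\}.$$

**Theorem 5.1.** Suppose every $\kappa$-ball is covered by $\Lambda$ balls of half its radius. For every design, and for PEHE under any $\kappa$-Borel distribution $Q$,
$$c\,\Lambda^{-5}\int\omega^2\,dQ\ \le\ R_{\rm obs}(L,\sigma)\ \le\ R_{\rm imp}(L,\sigma)\ \le\ 3\int\omega^2\,dQ,$$
where $c>0$ is absolute. The upper bound is attained by averaging $Z_k$ over the pairs counted by $N(x,\omega(x))$.

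This gives a precise form to the neighbor-counting criterion of Aloui et al. (2023). Accuracy $\varepsilon$ near $x$ requires about $\sigma^2/\varepsilon^2$ *disjoint* pairs that are both near $x$ and closely matched. The constants do not depend on $\rho$.

### 5.2 Independent sampling

Conditioning on the design allows the worst baseline to depend on it. The next result does not condition. Take $\mathcal X=[0,1]^d$ and $\rho=\|\cdot\|_\infty^\beta$ with $0<\beta\le1$.

**Assumption 5.2.** The class $\mathcal F\subset\mathrm{Lip}(1)$ is bounded by $1$. There are $\nu,C_0>0$ such that, for all small $\varepsilon$:

- (i) $\mathcal F$ has an $\varepsilon$-net in the uniform norm of size at most $\exp(C_0\varepsilon^{-\nu})$.
- (ii) $\mathcal F$ contains at least $\exp(\varepsilon^{-\nu}/C_0)$ functions whose pairwise distances are at least $\varepsilon$ in $L^2$ and at most $C_0\varepsilon$ in the uniform norm.

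**Theorem 5.3.** Let $\mathcal P$ contain all laws of $(X,T,Y)$ such that $(X,T)$ has density in $[1/4,4]$, $|Y|\le2$, $\mu\in\mathrm{Lip}(2^{d+3})$ and $\tau\in\mathcal F$. Under Assumption 5.2, with $n$ independent observations,
$$\inf_{\hat\tau}\sup_{\mathcal P}\mathbb E\|\hat\tau-\tau\|_{L^2}^2\ \asymp\ n^{-2/(2+\nu)}+n^{-4/(2+\nu+d/\beta)}.$$
The rate is attained by least squares over a net of $\mathcal F$, using the imputed records whose radius is below a threshold.

**Remark 5.4.** Small Hölder balls of order $\gamma\ge\beta$ have $\nu=d/\gamma$, which gives the exponents found by Gao and Han (2020) for $\gamma\le1$. Additive models with components of that order have $\nu=1/\gamma$.

## 6 Limits of the Equivalence

The factor $D$ in Theorem 4.2 cannot be replaced by a constant, even on the line.

**Proposition 6.1.** For every $C\ge1$ there is $c>0$ with the following property. For arbitrarily large $n$ there are a design in a subset of $(\mathbb R,|\cdot|)$, a noise level $\sigma$ and a task with $\mathcal F\subset\mathrm{Lip}(1)$ such that
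$$R_{\rm trial}(1,\sigma)\ge\tfrac12,\qquad R_{\rm obs}(c\sqrt{\log n},\,C\sigma)\le\tfrac14.$$

The restriction to smoothness at most one is also necessary. For $1<\beta\le2$, let $H^\beta(K)$ contain the functions on $[0,1]^2$ for which the supremum, the gradient and the $(\beta-1)$-Hölder constant of the gradient are bounded by $K$. Write $R^\beta_{\rm obs}(K,\sigma)$ for the minimax risk with baselines in $H^\beta(K)$.

**Proposition 6.2.** For every $\beta\in(1,2]$ and $K\ge1$ there are a design of four individuals and $\sigma>0$ with the following property. No trial (2), whatever its points, radii and noise level, has minimax risk between $R^\beta_{\rm obs}(1,\sigma)$ and $R^\beta_{\rm obs}(K,K\sigma)$ for all tasks with $\mathcal F\subset H^\beta(1)$.

## 7 Conclusion

For Lipschitz outcomes and a fixed design, one tuning-free imputation preserves the minimax difficulty of every task concerning the CATE, up to the factors in Theorem 4.2. What it must retain beyond the imputed outcomes is the distance of each match. The worst-case factor in the Lipschitz constant lies between $\sqrt{\log n}$ and $\log n$, and its exact order remains open.

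# Supplementary Material

## A Proofs of the Theoretical Results

We use three standard facts.

- A real Lipschitz function on a subset extends to the whole space with the same constant (McShane, 1934).
- Every metric on at most $n$ points is dominated by a random ultrametric whose expectation is at most $C\log n$ times the metric (Fakcharoenphol et al., 2004).
- The total variation distance between $N(a,\sigma^2I)$ and $N(a',\sigma^2I)$ is at most $\|a-a'\|/(2\sigma)$.

### A.1 Proof of Proposition 4.3

Fix a tree. We construct a matrix for it, and average over trees at the end. The idea is to give each node a reference treatment, and to add or subtract a local estimate of $\tau$ whenever the reference changes. Changes are made rarely, so that noise does not accumulate.

**Step 1: reference treatments.** Define $s_v\in\{0,1\}$ from the top down. At the root, take a majority treatment. Call a nonroot node $v$ a *switch* if more than $3|v|/4$ of its members have treatment $1-s_{p(v)}$. Put $s_v=1-s_{p(v)}$ at switches and $s_v=s_{p(v)}$ elsewhere.

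Let $o_v=\#\{i\in v:t_i\ne s_v\}$. Then $o_v\le3|v|/4$ at every node, and $o_v<|v|/4$ at switches. In particular, $s_i=t_i$ at every leaf.

Let
$$G_v=\{i\in v:r(i)\le\Delta_v\}.$$
These sets increase toward the root and are disjoint for incomparable nodes. By Lemma 4.1, $v\setminus G_v$ cannot contain both treatments. Hence
$$|G_v|\ge\min\{o_v,|v|-o_v\}\ge o_v/3.$$

Consider the topmost switches strictly below a node $v$. They are disjoint, and more than three quarters of the members of each have treatment $1-s_v$. Their total size is therefore at most $4o_v/3$. This is at most $4|G_v|$ for every $v$, and at most $|v|/3$ if $v$ is itself a switch. Summing the resulting geometric series gives
$$\sum_{w\text{ a switch strictly below }v}|w|\le6|G_v|. \tag{3}$$
In particular, $G_{p(w)}$ is nonempty for every switch $w$.

**Step 2: the matrix.** For $z\in\mathbb R^m$, put $\tilde z_i=z_k$ if $i$ belongs to pair $k$, and $\tilde z_i=0$ if $i$ is unmatched. Then $\|\tilde z\|^2=2\|z\|^2$. When $G_v$ is nonempty, let $\bar z_v$ be the mean of $\tilde z$ over $G_v$. Define
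$$A_0z=\sum_{w\text{ a switch}}(s_w-s_{p(w)})\,\bar z_{p(w)}\,\mathbf 1_w\ \in\mathbb R^n. \tag{4}$$

**Step 3: its norm.** The generation of a switch is the number of switches strictly above it. Let $f_g$ be the part of (4) from generation $g$. Its terms have disjoint supports. By Step 1, generation $g+l$ occupies at most a fraction $3^{-l}$ of each switch of generation $g$. Cauchy–Schwarz gives
$$|\langle f_g,f_{g+l}\rangle|\le3^{-l/2}\|f_g\|\,\|f_{g+l}\|.$$
Since $1+2\sum_{l\ge1}3^{-l/2}=2+\sqrt3<4$,
$$\|A_0z\|^2\le4\sum_g\|f_g\|^2=4\sum_{w\text{ a switch}}|w|\,\bar z_{p(w)}^2. \tag{5}$$

Put $z_i^*=\max\{|\bar z_v|:i\in G_v\}$, with $\max\emptyset=0$. For $\lambda>0$, let $V_\lambda$ be the set of topmost nodes with $G_v\ne\emptyset$ and $|\bar z_v|>\lambda$. The set $\{z^*>\lambda\}$ is the disjoint union of the $G_v$ over $v\in V_\lambda$. By (3) and the definition of $\bar z_v$,
$$\sum_{w\text{ a switch}:\ |\bar z_{p(w)}|>\lambda}|w|\le6\,\#\{z^*>\lambda\},\qquad \lambda\,\#\{z^*>\lambda\}\le\sum_{i:\,z_i^*>\lambda}|\tilde z_i|.$$
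Integrating the first inequality against $2\lambda\,d\lambda$ bounds the last sum in (5) by $6\|z^*\|^2$. Integrating the second against $2\,d\lambda$ gives $\|z^*\|^2\le2\sum_i|\tilde z_i|z_i^*$, so $\|z^*\|\le2\|\tilde z\|$. Therefore
$$\|A_0z\|^2\le4\cdot6\cdot4\cdot2\,\|z\|^2\le14^2\|z\|^2.$$

**Step 4: the baseline.** Now let $\tau$ and $z$ be as in the proposition. If a member of pair $k$ lies in $G_v$, then $r_k\le\Delta_v$, and $\rho(u_k,x_i)\le2\Delta_v$ for every $i\in v$. Thus, whenever $G_v\neq\emptyset$,
$$|\bar z_v-\tau(x_i)|\le3L\Delta_v\qquad(i\in v). \tag{6}$$

Put $\mu_i^0=(A_0z)_i-t_i\tau(x_i)$. Fix a node $v$ and $i\in v$, and let $W$ be the set of switches strictly below $v$ that contain $i$. Telescoping gives $t_i=s_v+\sum_{w\in W}(s_w-s_{p(w)})$. Hence
$$\mu_i^0=c_v-s_v\tau(x_i)+\sum_{w\in W}(s_w-s_{p(w)})\big(\bar z_{p(w)}-\tau(x_i)\big).$$
Here $c_v$ collects the terms of (4) from switches at or above $v$, and does not depend on $i\in v$. Labels at least halve at each step down, so (6) bounds the sum in absolute value by $6L\Delta_v$. Taking $v=i\wedge j$ gives
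$$|\mu_i^0-\mu_j^0|\le L\rho(x_i,x_j)+12L\Delta_{i\wedge j}\le13L\Delta_{i\wedge j}.$$

**Step 5: averaging.** Let $A=\mathbb EA_0$, where the expectation is over the random tree. Its norm is at most $14$. The numbers $\mu_i=(Az)_i-t_i\tau(x_i)=\mathbb E\mu_i^0$ satisfy $|\mu_i-\mu_j|\le13DL\rho(x_i,x_j)$. They therefore extend to a function in $\mathrm{Lip}(13DL)$. ∎

### A.2 Proof of Theorem 4.2 and Corollary 4.4

The first inequality holds because the imputed dataset is a function of the study.

For the second, the pair $(i,j)$ with index $k$ gives
$$Z_k=\tau(u_k)+\mu(x_i)-\mu(x_j)+\sigma(\xi_i-\xi_j).$$
The pairs are disjoint, so this is an instance of (2) with noise level $\sqrt2\sigma$.

For the third, let $Z\sim N(z,2\sigma^2I)$ come from the trial with effect $\tau$. Since $2\cdot14^2<400$, we can draw an independent standard normal vector $\xi'\in\mathbb R^n$ and form
$$Y=AZ+\sigma(400I-2AA^\top)^{1/2}\xi'\ \sim\ N(Az,400\sigma^2I).$$
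By Proposition 4.3, $Y$ follows model (1) exactly, with the same $\tau$, a baseline in $\mathrm{Lip}(13DL)$ and noise level $20\sigma$. The map from $Z$ to $Y$ involves neither $\tau$ nor $b$. Composing it with any rule for that study gives a rule for the trial whose worst-case risk is no larger.

It remains to bound $D$. Take an ultrametric that dominates $\rho$ on the design, after identifying points at distance zero. Round its values up to powers of two. Its balls, labeled by their diameters, form a tree, to which we attach the individuals as leaves. Rounding costs a factor two, so the theorem of Fakcharoenphol et al. gives $D\le C\log n$.

For $\rho=\|\cdot\|_\infty^\beta$, take $2^{l_0}$ larger than the $\ell_\infty$ diameter of the design. Shift the dyadic grids of sides $2^l$, $l\le l_0$, by one uniform vector in $[0,2^{l_0})^d$. For two distinct points, let $S$ be the side of the smallest cube containing both, or $2^{l_0+1}$ if there is none. Then $S^\beta$ is an ultrametric dominating $\rho$. Points at $\ell_\infty$ distance $u$ are separated at side $2^l$ with probability at most $du2^{-l}$. For $0<\beta<1$ it follows that
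$$\mathbb ES^\beta\le\sum_{l\in\mathbb Z}2^{(l+1)\beta}\min\{1,du2^{-l}\}\le C_\beta(du)^\beta.$$

For the corollary, put $K=20D$ and display the class in the notation. The risk increases with $L$. It also increases with $\sigma$, because a rule may add noise. Dividing all outcomes by $K$ gives
$$R_{\rm imp}(\mathcal F;L,\sigma)\le R_{\rm obs}(\mathcal F;KL,K\sigma)=K^qR_{\rm obs}(\mathcal F/K;L,\sigma)\le K^qR_{\rm obs}(\mathcal F;L,\sigma).\qquad∎$$

### A.3 Proof of Theorem 5.1

A single effect can be hidden without using trees.

**Lemma A.1.** For $g\in\mathrm{Lip}(L')$ there is $\mu\in\mathrm{Lip}(2L')$, lying pointwise between $0$ and $-g$, such that $\mu(x_i)+t_ig(x_i)=0$ whenever $|g(x_i)|\le L'r(i)$.

*Proof.* Let $U=\{i:|g(x_i)|\le L'r(i)\}$, and set $\mu(x_i)=-t_ig(x_i)$ on $U$. These values are $L'$-Lipschitz within each group. Let $i\in U$ be treated and $j\in U$ a control. Then $|g(x_i)|$ is at most both $L'r(i)$ and $L'r(j)+L'\rho(x_i,x_j)$. By Lemma 4.1 it is at most $2L'\rho(x_i,x_j)$. So $\mu$ extends to a function in $\mathrm{Lip}(2L')$. Replace it by the pointwise median of $\mu$, $0$ and $-g$. This preserves the Lipschitz bound and the values on $U$. ∎

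**Upper bound.** The stated average has bias at most $\omega(x)$ and variance $2\sigma^2/N(x,\omega(x))\le2\omega(x)^2$. Integrate over $Q$.

**Lower bound.** We have $\omega\ge\sigma/\sqrt m$. Also $\omega$ is $1$-Lipschitz for $\kappa$, because $N(x',\varepsilon+\kappa(x,x'))\ge N(x,\varepsilon)$.

Choose a maximal set of centers such that distinct centers satisfy
$$\kappa(a,a')\ge(\omega(a)+\omega(a'))/20.$$
It is countable by the doubling property. For each center put
$$g_a(x)=\tfrac14\big(\omega(a)/4-\kappa(x,a)\big)_+ .$$
By maximality, each $x$ has a center with $\kappa(x,a)<(\omega(x)+\omega(a))/20$, and hence $\kappa(x,a)<\omega(a)/8$. For this center, $g_a(x)\ge\omega(a)/32\ge\omega(x)/36$. Thus $\sum_ag_a^2\ge\omega^2/36^2$.

Suppose $g_a$ and $g_{a'}$ are positive at a common point. Then $\kappa(a,a')<(\omega(a)+\omega(a'))/4$, which implies $3/5\le\omega(a')/\omega(a)\le5/3$ and $\kappa(a,a')<2\omega(a)/3$. For fixed $a$, all such centers, including $a$, are $3\omega(a)/50$-separated. They are covered by $\Lambda^5$ balls of radius $\omega(a)/48$, so there are at most $\Lambda^5$ of them.

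We can therefore color the centers with $\Lambda^5$ colors so that bumps of one color are positive on disjoint sets. Some color class $\mathcal S$ satisfies
$$\sum_{a\in\mathcal S}\int g_a^2\,dQ\ge36^{-2}\Lambda^{-5}\int\omega^2\,dQ.$$

Apply Lemma A.1 to $g_a$ with $L'=L/4$, obtaining $\mu_a$. For a finite $\mathcal S'\subset\mathcal S$ and $v\in\{0,1\}^{\mathcal S'}$, put
$$\tau_v=\sum_a v_ag_a,\qquad \mu_v=\sum_a v_a\mu_a.$$
At most one term of each sum is nonzero at any point, so summation at most doubles Lipschitz constants. Hence $\tau_v\in\mathcal F$ and $\mu_v\in\mathrm{Lip}(L)$.

Flipping $v_a$ changes the mean of each $Y_i$ by at most $\omega(a)/16$. It changes that mean only if $\kappa(x_i,a)+Lr(i)<\omega(a)/4$. Such an individual belongs to a pair counted by $N(a,\omega(a)/2)$, and this count is less than $4\sigma^2/\omega(a)^2$. The squared distance between the two mean vectors is therefore less than $\sigma^2/32$, and the total variation distance is less than $1/2$.

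Now apply Assouad's argument with $v$ uniform. On the set $\{g_a>0\}$, any estimate has squared errors against $0$ and against $g_a$ that sum to at least $\frac12\int g_a^2\,dQ$. This set thus contributes at least $\frac18\int g_a^2\,dQ$ to the Bayes risk. Sum over $a$, and let $\mathcal S'$ increase to $\mathcal S$. ∎

### A.4 Proof of Theorem 5.3

Constants may depend on $d$, $\beta$ and $\mathcal F$. Put
$$\varepsilon_n=\max\{n^{-1/(2+\nu)},\,n^{-2/(2+\nu+d/\beta)}\}.$$

**Upper bound.** Let $\delta$ be the largest reciprocal of an integer not exceeding $\min\{\varepsilon_n^{1/\beta},n^{-1/d}\}$, and put $N=n^2\delta^d$. Then $N\varepsilon_n^2\asymp\varepsilon_n^{-\nu}$. Retain the pairs $\mathcal K=\{k:r_k\le\delta^\beta\}$. The upper bound on the density gives $\mathbb E|\mathcal K|\lesssim N$.

Let $\hat\tau$ minimize $\sum_{k\in\mathcal K}(Z_k-f(u_k))^2$ over $f$ in an $\varepsilon_n$-net $\mathcal N\subset\mathcal F$ given by (i). Let $f^*\in\mathcal N$ be within $\varepsilon_n$ of $\tau$, and put $\hat g=\hat\tau-f^*$. Given the design,
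$$Z_k=f^*(u_k)+e_k+\zeta_k\qquad(k\in\mathcal K),$$
where $|e_k|\lesssim\varepsilon_n$ and the $\zeta_k$ are independent, centered and bounded.

Optimality gives $\sum_{\mathcal K}\hat g(u_k)^2\le2\sum_{\mathcal K}\hat g(u_k)(e_k+\zeta_k)$. So the Euclidean norm of $(\hat g(u_k))_{k\in\mathcal K}$ is at most $2\|e\|$ plus twice the largest absolute projection of $\zeta$ on $|\mathcal N|$ unit vectors determined by the design. The sub-Gaussian maximal inequality yields
$$\mathbb E\sum_{k\in\mathcal K}\hat g(u_k)^2\lesssim N\varepsilon_n^2+\log(2|\mathcal N|)\lesssim N\varepsilon_n^2. \tag{7}$$

Partition the cube into cells $I$ of side $\delta$, and call a cell *mixed* if it contains both treatments. By Lemma 4.1, each mixed cell contains a member of a retained pair. Each pair meets at most two cells. Every $g\in\mathcal N-f^*$ lies in $\mathrm{Lip}(2)$, so
$$\sum_{I\text{ mixed}}\sup_I g^2\lesssim\sum_{k\in\mathcal K}g(u_k)^2+|\mathcal K|\varepsilon_n^2. \tag{8}$$

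Extend the sample to an infinite independent sequence, and consider its first $n'$ members, with $n'$ an independent Poisson variable of mean $n/2$. For this sample, cells are mixed independently, each with probability at least
$$(1-e^{-n\delta^d/8})^2\gtrsim(n\delta^d)^2.$$
By Chernoff's lower-tail bound, the corresponding sum over mixed cells is at least $cN\|g\|_{L^2}^2$, except with probability $\exp(-cN\|g\|_{L^2}^2)$. Moreover $n'\le n$ except with probability $e^{-cn}$, and then these cells are also mixed in the actual sample.

Take a union bound over those $g\in\mathcal N-f^*$ with $\|g\|_{L^2}^2\ge K\varepsilon_n^2$, for a large constant $K$. The total failure probability is at most $\exp(-\varepsilon_n^{-\nu})+e^{-cn}\lesssim\varepsilon_n^2$. Since $\hat g$ is bounded, (7) and (8) give $\mathbb E\|\hat g\|_{L^2}^2\lesssim\varepsilon_n^2$.

**Lower bound.** Let $X$ be uniform and $Y\in\{-2,2\}$. We apply Fano's inequality to the family in (ii) at a scale $\varepsilon$. Fix a member $\tau_0$ of that family.

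With propensity $1/2$ and $\mu=0$, the Kullback–Leibler divergence from the sample law under $\tau_0$ is $O(n\varepsilon^2)$. Taking $\varepsilon=cn^{-1/(2+\nu)}$ gives the first term.

The second term dominates only when $d/\beta\ge2+\nu$, in which case $n\varepsilon_n^{d/\beta}\le1$. Here we use correlated random perturbations of the propensity and the baseline, as in Robins et al. (2009) and Kennedy et al. (2024). Liu and Neykov (2026) combine such mixtures with multiple testing, and Aronow and Lopatto (2026) give a related construction for variance estimation.

Put $\varepsilon=c\varepsilon_n$ and $\delta=(K\varepsilon)^{1/\beta}$, choosing first $K$ large and then $c$ small. For $j\in\mathbb Z^d$, let
$$B_j(x)=\prod_{l=1}^d\cos\big(\tfrac\pi2(x_l/\delta-j_l)\big)\,\mathbf 1\{|x_l/\delta-j_l|<1\}.$$
Then $\sum_jB_j^2=1$, and at most $2^d$ terms are nonzero at each point. With independent uniform signs $\lambda_j$, the function $W=\sum_j\lambda_jB_j$ satisfies
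$$\mathbb EW(x)=0,\qquad\mathbb EW(x)^2=1,\qquad|W|\le2^{d/2},\qquad W\in\mathrm{Lip}(C\delta^{-\beta}).$$

Let $\theta=2^{-d/2-1}$ and $S=2T-1$. For $\tau=\tau_0+g$ in the family, set
$$\mathbb P(T=1\mid X=x)=\frac{1+\theta W(x)}2,\qquad\mu=-\frac g2\Big(1+\frac W\theta\Big).$$
The Lipschitz constant of $\mu$ is at most $1+2^{d+1}+C/K$, and $|\mu+T\tau|\le3/2$ for large $n$. So these laws belong to $\mathcal P$. The conditional mass function of $(T,Y)$ is
$$\tfrac14(1+\theta SW)\Big(1+\tfrac Y4\big[T\tau_0+\tfrac g2(S-W/\theta)\big]\Big).$$
Its average over the signs does not depend on $g$, because $\mathbb E(1+\theta SW)(S-W/\theta)=0$ for $S=\pm1$.

Mix the sample law over the signs and condition on the covariates. Join two individuals if their $\ell_\infty$ distance is below $2\delta$. Different components of this graph use disjoint signs, so their divergences add. Singletons contribute zero.

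On a component of size $k$, the likelihood ratio against $g=0$ lies in $[(1-C\varepsilon)^k,(1+C\varepsilon)^k]$. This holds for each choice of signs, and hence after mixing. Bounding the divergence by the $\chi^2$ divergence, the component contributes at most $C4^k\varepsilon^2$.

By counting spanning trees, the expected number of components of size $k$ is at most
$$\binom nk k^{k-2}(4\delta)^{d(k-1)}\le ne^k\big(n(4\delta)^d\big)^{k-1}.$$
Since $n\delta^d\le(Kc)^{d/\beta}$ is small, summing over $k\ge2$ bounds the divergence by
$$Cn^2\delta^d\varepsilon^2=CK^{d/\beta}c^{2+\nu+d/\beta}\,\varepsilon^{-\nu}.$$
For small $c$ this is at most a quarter of the logarithm of the size of the family. Fano's inequality gives risk at least a constant times $\varepsilon^2$. ∎

### A.5 Proof of Proposition 6.1

The trial can have a full-sized bias at every scale simultaneously. Bessel's inequality prevents a Lipschitz baseline from doing the same.

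**Design.** Fix an integer $M\ge(128C^2)^2$ and let $J$ be large. For $1\le j\le J$, put
$$\delta_j=4^{-j},\qquad w_j=(4M)^{J-j},\qquad N_j=(16M)^j.$$
Let $\mathcal X$ be the union of the *sites* $[3s,3s+1]$, for $1\le s\le N_J$. For each level $j$, divide every site into cells of length $4\delta_j$. In each cell, place $2w_j$ treated individuals at the midpoint, and $w_j$ controls at each of the two points at distance $\delta_j$ from it.

Each site has $n_j=4^JM^{J-j}$ individuals of level $j$. Thus $N_jn_j\delta_j^2=(4M)^J$ and $n\le(64M^2)^J$. Set $\sigma^2=(4M)^J/\sqrt M$.

**Task.** For each $j$, group the sites into consecutive blocks $B$ of $N_j$ sites. Let $\phi_{j,B}$ equal $1$ on the first half of the sites of $B$, $-1$ on the second half, and $0$ elsewhere. These functions are orthogonal as vectors indexed by sites. Let $\mathcal F$ consist of the functions
$$\tau_v=\tfrac12\sum_{j,B}v_{j,B}\,\delta_j\,\phi_{j,B},\qquad v_{j,B}\in\{-1,1\}.$$
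They are constant on sites and bounded by $1/6$, so they lie in $\mathrm{Lip}(1)$. The loss is $(h_{j,B}-v_{j,B})^2$, averaged first over the blocks of level $j$ and then over $j$.

**The trial is hard.** Take $v$ uniform, and let $b_k$ cancel all terms of $\tau_v(u_k)$ with $\delta_j\le r_k$. Then $|b_k|\le2r_k/3$. Flipping $v_{j,B}$ changes only the means of pairs with $u_k\in B$ and $r_k<\delta_j$, each by $\delta_j$.

Treated and control individuals of levels at most $j$ are at least $\delta_j$ apart. Each such pair therefore contains an individual in $B$ of level above $j$, and there are at most $2N_jn_j/M$ of these. The squared change in the mean vector is at most $2\sigma^2/\sqrt M$, so the total variation distance is at most $1/2$.

For a uniform sign observed through densities $p_+$ and $p_-$, the Bayes squared error is
$$\int\frac{2p_+p_-}{p_++p_-}\ge\int\min\{p_+,p_-\}.$$
This is at least $1/2$ here, even if all other signs are revealed. Hence $R_{\rm trial}(1,\sigma)\ge1/2$.

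**The study is easy.** Let $\mu\in\mathrm{Lip}(K)$, with noise level $C\sigma$. Let $E_{j,s}$ be the difference between the treated and control mean outcomes of level $j$ in site $s$. Its variance is $4C^2\sigma^2/n_j$. Its bias for the value of $\tau$ on that site is
$$e_{j,s}=2\delta_j\int_{\text{site }s}\mu'\psi_j,$$
where $\psi_j$ is $1$ on the second quarter of each level-$j$ cell, $-1$ on the third quarter, and $0$ elsewhere. On a site, the $\psi_j$ are orthogonal with squared norm $1/2$. Bessel's inequality gives $\sum_j(e_{j,s}/\delta_j)^2\le2K^2$.

Use the estimate
$$h_{j,B}=\frac2{\delta_jN_j}\sum_{s\in B}\phi_{j,B}(s)E_{j,s}.$$
Its variance is $16C^2/\sqrt M\le1/8$. By the orthogonality of the $\phi_{j,B}$ and Jensen's inequality, its squared bias, averaged as in the loss, is at most $8K^2/J$. For $K=\sqrt J/8$ the risk is at most $1/4$. Finally, $J\ge\log n/\log(64M^2)$. ∎

### A.6 Proof of Proposition 6.2

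For small $\eta>0$, place controls at $(0,0)$ and $(\eta,0)$, and treated individuals at $(0,\eta)$ and $(\eta,\eta)$. Put $\sigma=\eta^\beta$. The functions
$$g_1(x)=\eta,\qquad g_2(x)=\tfrac\eta2\sin(x_1\eta^{-1/\beta})$$
belong to $H^\beta(1)$. Consider the two tasks of testing $\tau=0$ against $\tau=g_l$, for $l=1,2$, with zero-one loss.

The effect $g_1$ with baseline $\mu(x)=-x_2$ makes all four means zero. So $R^\beta_{\rm obs}(1,\sigma)=1/2$ for the first task. A trial with risk at least $1/2$ must have $\eta\le2Lr_k$ for every $k$, since otherwise thresholding $Z_k$ at $\eta/2$ does better. Its biases can then cancel $g_2$ entirely. Its risk for the second task is therefore also $1/2$.

In the study, consider the double difference
$$Y_{(\eta,\eta)}-Y_{(0,\eta)}-Y_{(\eta,0)}+Y_{(0,0)}.$$
A baseline in $H^\beta(K)$ contributes at most $K\eta^\beta$ in absolute value. At noise level $K\sigma$, the standard deviation is $2K\eta^\beta$. The effect $g_2$ contributes
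$$\tfrac\eta2\sin(\eta^{1-1/\beta})\sim\tfrac12\eta^{2-1/\beta}.$$
Since $2-1/\beta<\beta$, this term dominates as $\eta\to0$. Thus $R^\beta_{\rm obs}(K,K\sigma)<1/2$ for the second task when $\eta$ is small, and no trial satisfies both required inequalities. ∎
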